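# Service Fee Pricing with Hidden Supply: Residuals as Instruments and a Four-Phase Regret Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Simchi-Levi and Zhu showed that supply noise helps a platform learn its service fee, provided that the platform sees the supply curve in every round. We ask whether noise still helps when it is hidden. Let supply have an observed shock of size $\sigma_O$ and a hidden shock of size $\sigma_H$, and let demand have a hidden shock of size $\sigma_D$. The shocks are independent, and their laws and both linear curves are unknown. We prove that the optimal regret is

$$\widetilde\Theta\Big(\big(|\Delta|\sqrt T\wedge \Delta^2\lambda^{-2}\big)+\big(T^{1/3}\wedge\lambda^{-1}\big)\Big),\qquad \Delta=\frac{\sigma_D^2-\sigma_H^2}{\sigma_D^2+\sigma_H^2},\quad \lambda^2=\sigma_O^2+\kappa^2\sigma_H^2,$$

where $\kappa$ is the Kolmogorov distance of the hidden shocks from the Gaussian law. Suppose that supply is noisy and entirely hidden. Then regret is polylogarithmic unless both shocks are Gaussian. For Gaussian shocks it is of order $\sqrt T$, except that it falls to $T^{1/3}$ when their variances match. One algorithm attains all these rates against a far-sighted buyer, without knowing the phase or her discount rate.

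## 1 Introduction

A platform that charges a fee per transaction must learn how volume responds to that fee, and experiments cost revenue. Ai, Simchi-Levi and Zhu [1] found that supply noise of variance $\sigma_S^2$ can replace experiments: the optimal regret is $\widetilde\Theta(\sqrt T\wedge\sigma_S^{-2})$. Their platform sees each supply shock and adjusts its fee, and the adjusted fee serves as an instrument. A shock that the platform does not see cannot play this role.

**Example 1.1.** A marketplace for home repairs records completed jobs and negotiated prices. It does not record what contractors would have accepted. If a week has few jobs, contractors may have been busy elsewhere, or households may have postponed repairs.

*Does supply noise help a platform that cannot see it?* There are three obstacles.

1. *The curves are confounded.* Under a constant fee, a continuum of markets yields the same mean and covariance of price and quantity.
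2. *The shock laws are unknown.* They may identify the curves, but no fixed list of moments is sure to detect this.
3. *The need for experiments is unknown.* The platform must infer it from data that the buyer can distort.

Our results are expressed through

$$\Psi=\Psi_1+\Psi_2,\qquad \Psi_1=|\Delta|\sqrt T\wedge\frac{\Delta^2}{\lambda^2},\qquad \Psi_2=T^{1/3}\wedge\frac1\lambda .$$

Theorem 3.1 gives regret $\widetilde{\mathcal O}(\Psi)$, and Theorem 4.1 gives a matching lower bound. The extreme cases form four phases.

| | Small $\lambda$ | Large $\lambda$ | Transition |
|---|---|---|---|
| Unbalanced ($\Delta^2\asymp1$) | $\sqrt T$ | $\lambda^{-2}$ | $\lambda\asymp T^{-1/4}$ |
| Balanced ($\Delta\approx0$) | $T^{1/3}$ | $\lambda^{-1}$ | $\lambda\asymp T^{-1/3}$ |

The rate of [1] is the first row with $\sigma_H=0$. Our contributions are the following.

- **An exchange rate between hidden and observed noise.** Hidden supply noise of size $\sigma_H$ is worth observed noise of size $\kappa\sigma_H$. It suffices that either the supply shock or the demand shock is non-Gaussian.
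- **A second way in which noise helps.** Hidden Gaussian noise does not identify the curves, but it multiplies the $\sqrt T$ term by $|\Delta|$. With $\sigma_O=0$, regret goes from $\sqrt T$ to $T^{1/3}$ and back as $\sigma_H$ passes through $\sigma_D$. At balance, the inverse square law in $\lambda$ becomes an inverse law.
- **One algorithm for all phases.** It enlarges its experiments only while they are smaller than its uncertainty about the optimal fee. When supply is entirely hidden, it changes the fee $\mathcal O(\log T)$ times.

### 1.1 Related Work

**Demand learning.** If prices are discarded, our problem is pricing with linear demand, whose regret is of order $\sqrt T$ [2]. Observed covariates [3] or observed supply shocks [1] can make it logarithmic. These approaches treat hidden shocks as error and give $\widetilde{\mathcal O}(\sqrt T\wedge\sigma_O^{-2})$ here. Our rate $\Psi$ is never of larger order and can be polynomially smaller. We know of no earlier regret analysis that exploits hidden supply shocks.

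**Identification of supply and demand.** Leamer [4] described the hyperbola of slopes compatible with uncorrelated shocks. Hausman and Taylor [5] interpreted covariance restrictions as using residuals as instruments. Zoutman et al. [6] showed that variation in one tax identifies both slopes. These ideas underlie our tests.

**Independent component analysis.** Identification through non-Gaussianity comes from the Darmois–Skitovich theorem [7], and characteristic functions are a known way to exploit it [8]. Sokol et al. [9] study nearly Gaussian sources. Linear stability bounds in the characteristic function metric go back to Klebanov and Yanushkyavichyus; see Mahvari and Kramer [10]. We need such a bound with explicit dependence on small mixing coefficients and include a proof (Lemma B.2). Its high-frequency step adapts their doubling argument.

**Strategic buyers.** Delaying the use of data is a standard response to a discounting buyer [11, 12]. Lemma B.1 follows Lemma E.10 of [1].

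**Notations.** We take $T\ge3$ and write $L=\log T$ and $T_\gamma=1/(1-\gamma)$. Terms with $\lambda=0$ in a denominator equal $+\infty$. Positive constants $c,C$ depend only on the bound $B$ below and may change between lines. Tildes hide powers of $L$.

## 2 Model and Assumptions

**Assumption 2.1.** The supply and demand curves in round $t$ are

$$P_{St}(Q)=\alpha_0+\alpha_1Q+\sigma_OW_t+\sigma_HX_t,\qquad P_{Dt}(Q)=\beta_0+\beta_1Q+\sigma_DY_t .$$

The vectors $Z_t=(X_t,Y_t,W_t)$ are i.i.d. Their coordinates are independent, with mean zero and variance one. Put $\theta=\beta_0-\alpha_0$ and $b=\alpha_1-\beta_1$. For a known $B\ge5$,

$$\alpha_1,\theta,\sigma_O,\sigma_H\in[0,B],\qquad -\beta_1,\sigma_D\in[1/B,B],$$

and each coordinate $\xi$ of $Z_t$ satisfies $\mathbb E e^{\xi^2/B^2}\le2$.

With $\Phi$ the standard normal distribution function, define

$$\kappa=\max_{\xi\in\{X,Y\}}\sup_s|\mathbb P(\xi\le s)-\Phi(s)|,\qquad \lambda^2=\sigma_O^2+\kappa^2\sigma_H^2,\qquad \Delta=\frac{\sigma_D^2-\sigma_H^2}{\sigma_D^2+\sigma_H^2}.$$

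**Information structure.** The platform knows only $T$ and $B$. In round $t$ it sees $z_t=\sigma_OW_t$ and sets a fee $a_t$. The buyer may shift her demand curve by any amount $\eta_t$. The platform then sees the equilibrium $(P_t,Q_t)$, which solves $P_t=P_{St}(Q_t)+a_t=P_{Dt}(Q_t)+\eta_t$. Hence

$$bQ_t=\theta-a_t-z_t+\sigma_DY_t-\sigma_HX_t+\eta_t. \tag{1}$$

As in the analysis of [1], fees and quantities are not truncated at zero.

**Utility-maximizing buyer.** The buyer knows the market, the policy and the current shocks. We use the surplus of [1]:

$$\mathrm{Sur}_t=\int_0^{Q_t}(P_{Dt}-P_{St}-a_t)\,dQ=\frac{(\theta-a_t-z_t+\sigma_DY_t-\sigma_HX_t)^2-\eta_t^2}{2b}. \tag{2}$$

**Assumption 2.2.** The buyer has discount rate $\gamma\in[0,1)$. In every round, her conditional expected discounted surplus is at least what she would obtain by being truthful from that round on.

Every optimal strategy satisfies this assumption almost surely.

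**Performance metric.** The benchmark knows the market, sees $z_t$ and faces a truthful buyer. It charges $(\theta-z_t)/2$. Call $\mu_t=a_t+z_t/2$ the *base fee*, and put $\mu^*=\theta/2$. By (1), the expected revenue lost relative to the benchmark is

$$\mathrm{Regret}(T)=\frac1b\sum_{t=1}^T\mathbb E\big[(\mu_t-\mu^*)^2-a_t\eta_t\big]. \tag{3}$$

## 3 Regret Upper Bounds: Residuals as Instruments

Our algorithm runs *trials* made of three blocks of length $n$. The first two blocks produce data, and the third delays its use. A subroutine `Test` returns a set $J\subseteq[0,B]$ of plausible values of $\mu^*$.

---

**Algorithm 1** `RaI` (Residuals-as-Instruments).

**Initialization:** $\mu\leftarrow0$, $n\leftarrow1$, $N\leftarrow1$.

**Repeat** until round $T$:

1. Set $w\leftarrow\sqrt{N/n}$.
2. Use the base fees $\mu$, $\mu+w$, $\mu$, in this order, for $n$ rounds each.
3. Compute $J$ by applying `Test` to the first two blocks.
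4. If $\operatorname{diam}J>w$, set $N\leftarrow2N$. Otherwise set $n\leftarrow2n$ and, if $J\ne\emptyset$, set $\mu\leftarrow\min J$.

---

To describe `Test`, associate with random variables $U,V$ the function

$$G(u,v)=\mathbb Ee^{i(uU+vV)}-\mathbb Ee^{iuU}\,\mathbb Ee^{ivV}.$$

Writing subscripts for partial derivatives, we measure dependence by

$$D_M(U,V)=\sup_{|u|,|v|\le M}\max\{|G|,|G_u|,|G_v|,|G_{uv}|\}.$$

Let $\widehat{\mathbb E}$, $\widehat{\mathrm{sd}}$ and $\widehat D_M$ refer to the empirical law of the first block. Let $\widehat{\mathbb E}'$ be the average over the second block. For candidate slopes $(\alpha,\beta)\in[0,B]\times[-B,-1/B]$, form the residuals

$$U_t=P_t-a_t-z_t-\alpha Q_t,\qquad V_t=P_t-\beta Q_t .$$

With $\hat s=\max\{\widehat{\mathrm{sd}}(U),1/T\}$ and the convention $0/0=0$, set

$$\widehat U=\frac{U-\widehat{\mathbb E}U}{\hat s},\qquad \widehat V=V-\widehat{\mathbb E}V,\qquad \hat z=\frac{z-\widehat{\mathbb E}z}{\widehat{\mathrm{sd}}(z)}.$$

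---

**Algorithm 2** `Test`.

Let $\epsilon=\sqrt{L/n}$, and let $\tau$ be a large constant depending only on $B$. Accept $(\alpha,\beta)$ if all the following statistics are at most $\tau\epsilon$.

- (T1) *The fee as instrument:* $|\widehat{\mathbb E}'U-\widehat{\mathbb E}U|$ and $|\widehat{\mathbb E}'V-\widehat{\mathbb E}V|$.
- (T2) *The observed shock as instrument:* $|\widehat{\mathbb E}[\widehat U\hat z]|$ and $|\widehat{\mathbb E}[\widehat V\hat z]|$.
- (T3) *The residual as instrument:* $\sup_{|\rho|\le B^2}\widehat D_T(\widehat U,\widehat V+\rho z)$.

**Output:** the set $J$ of values $\frac12\big(\mu+(\alpha-\beta)\widehat{\mathbb E}Q\big)$, clipped to $[0,B]$, over all accepted pairs.

---

The statistics are continuous in $(\alpha,\beta)$, so $J$ is compact. The main estimate concerns its width.

**Lemma 3.1.** *There is a constant $C_0$, depending only on $B$, with the following property. Suppose that $T\ge\max\{C_0,T_\gamma\}$ and that a completed trial has $n\ge n_0:=C_0T_\gamma L$. Put $\bar r=\epsilon\min\{1/w,L/\lambda\}$. Given the past, with probability at least $1-T^{-2}$:*

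*(a) some point of $J$ is within $C\epsilon$ of $\mu^*$;*

*(b) every point of $J$ is within $C(\epsilon+|\Delta|\bar r+\bar r^2)$ of $\mu^*$.*

Here $\bar r$ is the order of the error in the slopes. In a balanced market, only its square affects the fee. To see why, take $\sigma_O=0$ and a constant fee. A direct calculation gives

$$b\sqrt{1-\Delta^2}=\frac{2\sqrt{\det\mathrm{Cov}(P,Q)}}{\mathrm{Var}(Q)} .$$

The right side can be estimated without experiments, and $b$ determines the optimal fee through (1). Experiments are therefore needed only to learn $\sqrt{1-\Delta^2}$, which is flat at $\Delta=0$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\Big(\Psi\log^4T+\frac{\log^2T}{1-\gamma}\Big).$$

**Corollary 3.2.** *Fix $\gamma$ and a market with $\sigma_O=0<\sigma_H$. If either hidden shock is non-Gaussian, Algorithm 1 has regret $\mathcal O(\log^4T)$, with a constant depending on the market and on $\gamma$. If both are Gaussian, its regret is $\widetilde{\mathcal O}(|\Delta|\sqrt T+T^{1/3})$.*

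## 4 Regret Lower Bounds: Four Phases

As in [1], the lower bounds concern a myopic buyer, so $\eta_t=0$. They hold for all randomized policies, including those that know the standardized shock laws. All constants in this section are absolute.

**Theorem 4.1.** *There is $\kappa_0>0$ such that the following holds. Fix any $T$, $\sigma_O\in[0,1/2]$, $\sigma_H\in[0,2]$ and $\kappa\in[0,\kappa_0]$, and let $\sigma_D=1$. There are two markets $\mathcal M,\mathcal M'$ satisfying Assumption 2.1 such that:*

*(a) $\mathcal M$ has these noise parameters;*

*(b) $\mathcal M'$ has the same $\sigma_O$ and $\kappa$, its $\sigma_H$ and $\sigma_D$ differ by factors $1+\mathcal O(\Psi^{-1/2})$, and its rate satisfies $c\Psi\le\Psi'\le C\Psi$;*

*(c) every policy has regret at least $c\Psi$ in one of the two markets.*

Thus $\Psi$ is the minimax rate, up to logarithms, near each of these noise configurations. The second market is obtained by rotating the standardized hidden shocks and pivoting both curves to compensate.

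At balance, an exploration budget $N$ gives slope error $N^{-1/2}$ and fee error $N^{-1}$. The total loss is $N+T/N^2$, which explains the exponent $1/3$. A policy could instead assume exact balance, but it would then lose more in nearby markets.

**Theorem 4.2.** *Let $\mathcal M$ be the Gaussian market of Theorem 4.1 with $\sigma_O=0$ and $\sigma_H=\sigma_D=1$. Suppose that a policy has regret at most $K$ in $\mathcal M$, where $1\le K\le cT^{1/3}$. Then it has regret at least $cT/K^2$ in a Gaussian market with $|\Delta|\le CK^{-1/2}$.*

## 5 Conclusion

Hidden supply noise helps a platform in two distinct ways. Departure from the Gaussian law identifies the curves, and balance with demand noise makes the optimal fee insensitive to what remains unidentified. Together these effects determine regret up to logarithmic factors.

We have not optimized those factors, and [1] has fewer of them when nothing about supply is hidden. Our lower bound is a worst case over shock laws with a given $\kappa$, so particular laws may be easier. The analysis relies on independent shocks. How much dependence the faster rates can tolerate remains open.

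## A Standard Inequalities

**Bernstein.** If $\xi_1,\dots,\xi_n$ are i.i.d. with $\mathbb Ee^{|\xi_1|/K}\le2$, their average deviates from its mean by more than $t$ with probability at most $2\exp(-cn\min\{t^2/K^2,t/K\})$.

**Esseen.** If $\xi$ has mean zero and characteristic function $f$, then for all $M>0$,

$$\sup_s|\mathbb P(\xi\le s)-\Phi(s)|\le\frac1\pi\int_{-M}^M\frac{|f(s)-e^{-s^2/2}|}{|s|}\,ds+\frac CM .$$

**Bretagnolle–Huber.** For probability measures $\mathbb P,\mathbb P'$ and any event $A$, we have $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

## B Omitted Proofs in Section 3

### B.1 Useful Facts for Proving Theorem 3.1

Algorithm 1 doubles $N$ only when $w<\operatorname{diam}J\le B$. Thus $w\le2B$ throughout, all base fees lie in $[0,3B]$, and $N\le4B^2n$. Each completed trial doubles $n$ or $N$, so there are at most $CL$ trials.

**Lemma B.1.** *In every trial, $\sum_t\mathbb E|a_t\eta_t|\le CT_\gamma$, conditionally on the past. In the first two blocks of a completed trial, $\eta_t^2\le CT_\gamma\gamma^n$ almost surely.*

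*Proof.* If $\gamma=0$, then $\eta_t=0$. Otherwise, let round $t$ belong to a trial that ends in round $t_1$. The fees up to round $t_1$ do not depend on the buyer's actions from round $t$ on.

In any later round $s$, the base fee is determined before $Z_s$ is drawn. The first square in (2) therefore has conditional mean $(\theta-\mu_s)^2+\sigma_O^2/4+\sigma_D^2+\sigma_H^2\le C$. Comparing with the truthful continuation in Assumption 2.2 gives

$$\mathbb E_t\sum_{s=t}^{t_1}\gamma^{s-t}\eta_s^2\le CT_\gamma\gamma^{t_1+1-t},$$

where $\mathbb E_t$ conditions on the buyer's information in round $t$. Keeping only $s=t$ proves the second claim.

For the first claim, let $t$ be the first round of the trial. Since $\mathbb Ea_s^2\le C$, Cauchy–Schwarz gives

$$\sum_s\mathbb E|a_s\eta_s|\le C\Big(\sum_s\gamma^{s-t_1-1}\mathbb E\eta_s^2\Big)^{1/2}\Big(\sum_s\gamma^{t_1+1-s}\Big)^{1/2}\le CT_\gamma.\qquad\square$$

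**Lemma B.2.** *Let $|p|,|q|\le A$ and $M\ge2$. If $D_M(X+pY,Y+qX)\le\epsilon$, then*

$$|p+q|\le\epsilon\qquad\text{and}\qquad\kappa|q|\le C_A(\epsilon\log M+1/M).$$

*Proof.* Constants in this proof depend only on $A$. Let $f,h$ be the characteristic functions of $X,Y$, and put $g(s)=e^{-s^2/2}$. The pair has characteristic function $F(u,v)=f(u+qv)h(pu+v)$, and $G=F-F(u,0)F(0,v)$. The first claim follows from $G_{uv}(0,0)=-(p+q)$.

The second claim is immediate unless $q\ne0$ and $\delta:=\epsilon/|q|$ is smaller than a constant of our choice. Assume this. Then $p/q=-1+\mathcal O(\delta)$, so $pq<0$ and $1/2\le|p/q|\le2$. By symmetry, each estimate below also holds with $(f,p)$ and $(h,q)$ exchanged.

Put $R=3(1+A^2)$. For $|s|\le M$, set

$$u=\frac{s}{1-pq},\qquad v=-pu. \tag{4}$$

Then $u+qv=s$ and $pu+v=0$. Also $|u|,|pu|,|pqu|\le|s|$, since $1-pq\ge1+p^2/2\ge|p|$.

*Step 1: low frequencies.* The expression $FF_{uv}-F_uF_v$ vanishes when $F$ is replaced by $F(u,0)F(0,v)$. All factors are bounded, so the expression is $\mathcal O(\epsilon)$. At the point (4) it equals $q(ff''-f'^2)-pf^2$, evaluated at $s$. Hence

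$$|ff''-f'^2+f^2|\le C\delta\quad\text{on }[-M,M].$$

Consider the largest interval around zero, within $|s|\le R\wedge M$, on which $|f|\ge g(R)/2$. On it, $|(f'/f)'+1|\le C\delta$. Integrating twice gives

$$f'(s)/f(s)=-s(1+\mathcal O(\delta)),\qquad f(s)=g(s)(1+\mathcal O(\delta)). \tag{5}$$

For small $\delta$, this keeps $|f|$ strictly above $g(R)/2$. Thus (5) holds for all $|s|\le R\wedge M$.

*Step 2: middle frequencies.* Suppose that $|p|\le1$ and $|s|\le M\wedge(R/|p|)$. We have

$$G_v(s,0)=qf'(s)h(ps)+f(s)h'(ps).$$

Divide by $qh(ps)$ and apply (5) to $h$. This gives $f'+s(1+e(s))f=\mathcal O(\delta)$ with $|e(s)|\le C\delta\le1/2$. The function $d=f-g$ therefore satisfies $d(0)=0$ and $d'+s(1+e(s))d=\mathcal O(\delta)$. Variation of constants yields

$$|d(s)|\le C\delta\int_0^{|s|}e^{-(s^2-t^2)/4}\,dt\le C\delta .$$

*Step 3: high frequencies.* It remains to treat $\max\{R,R/|p|\}\le|s|\le M$. Here (4) gives $|u|,|pu|\ge3$. The bound on $G(u,v)$ reads

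$$|f(s)-f(u)h(pu)h(-pu)f(-pqu)|\le\epsilon .$$

Replace both $f$ and $h$ by $g$ on the left. The two exponents are then at most $-u^2/2$ and differ by $u^2p(p+q)$. So the resulting expression is at most $A\epsilon$.

Let $m(t)=\sup_{|s|\le t}\max\{|f(s)-g(s)|,|h(s)-g(s)|\}$. If $m(|s|)\le1/10$, then $f(u)$, $h(\pm pu)$ and their Gaussian counterparts have modulus at most $g(3)+1/10<1/8$. Replacing the four factors one at a time gives

$$|f(s)-g(s)|\le(1+A)\epsilon+m(|s|)/2 .$$

For $t\le M$, the three steps show that $m(t)\le1/10$ implies $m(t)\le C\delta+m(t)/2$. The function $m$ is continuous and $m(0)=0$. Hence $m(M)\le2C\delta$ for small $\delta$.

Finally apply Esseen's inequality, using $|f-g|,|h-g|\le s^2$ for $|s|\le1/M$. It gives $\kappa\le C(\delta\log M+1/M)$. Multiplying by $|q|$ finishes the proof. $\square$

### B.2 Proof of Lemma 3.1

We choose $\tau$ first and $C_0$ afterwards. Since $\epsilon\le C_0^{-1/2}$, we may take $\epsilon$ to be small in terms of $B$ and $\tau$.

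*Step 1: concentration.* The shocks of a trial are independent of its past. With probability at least $1-T^{-2}$, each of the first two blocks satisfies $\max_t|Z_t|\le C\sqrt L$ and

$$\sup_{|\omega|\le T^2}\Big|\frac1n\sum_t m(Z_t)e^{i\omega\cdot Z_t}-\mathbb E\,m(Z)e^{i\omega\cdot Z}\Big|\le C\epsilon \tag{6}$$

for all monomials $m$ of degree at most two. The first bound follows from the sub-Gaussian tails. For (6), apply Bernstein's inequality to real and imaginary parts on a $T^{-2}$-net with $\mathcal O(T^{12})$ points. The first bound makes the expression $CL^{3/2}$-Lipschitz in $\omega$, which extends the estimate beyond the net. We work on this event.

*Step 2: removing manipulation.* For large $C_0$, Lemma B.1 gives $|\eta_t|\le T^{-10}$ in the first two blocks. Compare the data with the truthful data generated by the same shocks and fees. The values $Q_t,U_t,V_t,\hat s$ change by $\mathcal O(T^{-10})$. Since $\hat s\ge1/T$ and $|\widehat U_t|\le\sqrt n$, the value $\widehat U_t$ changes by $\mathcal O(T^{-8})$.

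All frequencies in the test are at most $T$. Consequently every test statistic and every candidate fee changes by at most $1/T\le\epsilon$. We may therefore compute with truthful data.

*Step 3: population form of the tests.* For a candidate $(\alpha,\beta)$, put

$$x=\frac{\alpha_1-\alpha}{b},\qquad y=\frac{\beta-\beta_1}{b},\qquad r=|x|+|y| .$$

Then $|x|,|y|\le B^2$, and $1-x$ and $1-y$ lie in $[1/(2B^2),2B^2]$. By (1),

$$U_t=\alpha_0+x(\theta-\mu_t)+\mathbf u\cdot Z_t,\qquad V_t=\beta_0-y(\theta-\mu_t)+\mathbf v\cdot Z_t,$$

where

$$\mathbf u=\big((1-x)\sigma_H,\ x\sigma_D,\ -x\sigma_O/2\big),\qquad \mathbf v=\big(y\sigma_H,\ (1-y)\sigma_D,\ y\sigma_O/2\big).$$

By (6), $\widehat{\mathrm{sd}}(U)\in[|\mathbf u|/2,2|\mathbf u|]$. Thus $|\mathbf u|/\hat s\le2$ and $\hat s\le C$.

Treat $\hat s$ as a fixed number. Up to an error $C\epsilon$, with $C$ independent of $\tau$, (6) shows that the statistics are

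- $w|x|$ and $w|y|$ in (T1);
- $|u_3|/\hat s$ and $|v_3|$ in (T2);
- $\sup_\rho D_T(\mathbf u\cdot Z/\hat s,\ \mathbf v\cdot Z+\rho\sigma_OW)$ in (T3).

For (T3), note that empirical centering shifts the two variables by $\mathcal O(\epsilon)$. Such shifts multiply $G$ by a unimodular exponential and change $D_T$ by $\mathcal O(\epsilon)$.

All these population quantities vanish when $x=y=0$. Hence the true slopes are accepted if $\tau$ is large. Since $\alpha-\beta=b(1-x-y)$ and $b\widehat{\mathbb E}Q=\theta-\mu+\mathcal O(\epsilon)$, every candidate satisfies

$$\Big|\tfrac12\big(\mu+(\alpha-\beta)\widehat{\mathbb E}Q\big)-\mu^*\Big|\le C(\epsilon+|x+y|). \tag{7}$$

Clipping cannot increase this error. This proves (a).

*Step 4: the effect of balance.* Now let the candidate be accepted. Tests (T1) and (T2) give

$$wr\le C\epsilon,\qquad \sigma_Or\le C\epsilon,\qquad |u_3|/\hat s\le C\epsilon. \tag{8}$$

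Put $U_0=(u_1X+u_2Y)/\hat s$ and $V_0=v_1X+v_2Y$. Taking $\rho=-y/2$ in (T3) gives $D_T(U_0+u_3W/\hat s,V_0)\le C\epsilon$.

The function $G(u,v)$ of this pair equals that of $(U_0,V_0)$ multiplied by $f_W(uu_3/\hat s)$, where $f_W$ is the characteristic function of $W$. On $[-1,1]$ we have $|f_W|\ge1/2$ and $|f_W'|\le1$. Dividing by this factor and using (8), we obtain

$$D_{c/\epsilon}(U_0,V_0)\le C\epsilon. \tag{9}$$

At frequency zero, (9) gives $|u_1v_1+u_2v_2|\le C\epsilon\hat s$. On the other hand,

$$u_1v_1+u_2v_2=\frac{\sigma_H^2+\sigma_D^2}{2}\big[x+y+\Delta(x-y)-2xy\big].$$

Therefore

$$|x+y|\le C\epsilon+|\Delta|r+r^2. \tag{10}$$

*Step 5: the effect of non-Gaussianity.* We claim that $\kappa\sigma_Hr\le C\epsilon L$. This is immediate if $\sigma_H\le T^{-1/2}$, because $\epsilon\ge T^{-1/2}$.

Otherwise $|\mathbf u|\ge1/T$ for $T\ge C_0$, so $\hat s\le2|\mathbf u|$. By (8), $|u_3|\le C\epsilon|\mathbf u|$, and hence $(u_1^2+u_2^2)^{1/2}\ge\hat s/4$. Put $p=u_2/u_1$ and $q=v_1/v_2$. Then $|q|\le C$ and

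$$|p+q|=\frac{|u_1v_1+u_2v_2|}{u_1v_2}\le C\epsilon\sqrt{1+p^2}.$$

For small $\epsilon$, this forces $|p|\le C$. Thus $U_0$ and $V_0$ are multiples of $X+pY$ and $Y+qX$ by factors in $[c,C]$.

After rescaling (9), Lemma B.2 gives $\kappa|q|\le C\epsilon L$. The definitions of $p$ and $q$ give $\sigma_H|y|\le C|q|$ and $|x|\le C|p|\le C(|q|+\epsilon)$. This proves the claim.

The claim and (8) imply $r\le C\bar r$. Substituting into (10) and (7) proves (b). $\square$

### B.3 Proof of Theorem 3.1

By Lemma B.1, the terms $a_t\eta_t$ in (3) contribute at most $CT_\gamma L$. The remaining sum is always at most $CT$, so we may assume $T\ge\max\{C_0,T_\gamma\}$. The conclusions of Lemma 3.1 hold in all eligible trials except with probability $CL/T^2$. The exceptional event contributes $\mathcal O(1)$, and we discard it.

We first bound $N=nw^2$. If a trial with $n<n_0$ doubles $N$, then $N\le Cn_0$. If a trial with $n\ge n_0$ doubles $N$, Lemma 3.1(b) leaves three cases.

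1. If $w\le C\epsilon$, then $N\le CL$.
2. If $w\le C|\Delta|\bar r$, then $w^2\le C|\Delta|\epsilon$ and $w\le C|\Delta|\epsilon L/\lambda$. Hence $N\le C\min\{|\Delta|\sqrt{TL},\ \Delta^2L^3/\lambda^2\}$.
3. If $w\le C\bar r^2$, then $w^3\le C\epsilon^2$ and $w\le C(\epsilon/w)(\epsilon L/\lambda)$. Hence $N\le C\min\{T^{1/3}L^{2/3},\ L^2/\lambda\}$.

Since $\Psi\ge c$, we conclude that $N\le C(n_0+L^3\Psi)$ throughout.

A trial with $n<2n_0$ contributes at most $Cn_0$ to $\sum_t(\mu_t-\mu^*)^2$. In any other trial, including an unfinished last one, $\mu$ was set by a trial with block length $n/2\ge n_0$. The set $J$ of that trial had diameter at most $\sqrt{2N/n}$. Lemma 3.1(a) therefore gives

$$|\mu-\mu^*|\le\sqrt{2N/n}+C\sqrt{L/n}.$$

So the current trial contributes at most $3n(|\mu-\mu^*|+w)^2\le C(N+L)$. Summing over at most $CL$ trials gives $C(\Psi L^4+T_\gamma L^2)$. $\square$

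## C Omitted Proofs in Section 4

### C.1 Useful Facts for Proving Theorems 4.1 and 4.2

**The shock law.** Let $\phi$ be the standard normal density, and set

$$\psi(s)=\tfrac13\big(\sin2s-2e^{-3/2}\sin s\big),\qquad \kappa_0=\sup_t\Big|\int_{-\infty}^t\psi\phi\Big|\in(0,1/4].$$

The function $\psi$ is odd, with $|\psi|\le1/2$ and $\int s\psi(s)\phi(s)\,ds=0$. For $\kappa\in[0,\kappa_0]$, the density $\phi\,(1+\kappa\psi/\kappa_0)$ thus has mean zero, variance one and Kolmogorov distance $\kappa$ from the Gaussian. Even functions have the same expectation under it as under $\phi$, so it satisfies the tail bound of Assumption 2.1.

Give $X$ and $Y$ this density, and let $W$ be Gaussian. Write $\pi$ for the density of $S=(X,Y)$.

**Lemma C.1.** *Let $R$ be a rotation of the plane with $\|R-I\|\le|q|$, and let $\nu\in\mathbb R^2$. Then*

$$\mathbb E\log\frac{\pi(S)}{\pi(RS+\nu)}\le C(\kappa^2q^2+|\nu|^2).$$

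*Proof.* Write $\pi(s)=\phi(s_1)\phi(s_2)e^{\ell(s)}$. Then $e^\ell\in[1/4,9/4]$, and the first and second derivatives of $\ell$ are bounded by $C\kappa$. Rotation invariance of the Gaussian and $\mathrm{KL}\le\chi^2$ give

$$\mathbb E\log\frac{\pi(S)}{\pi(RS)}\le4\int\phi(s_1)\phi(s_2)\big(e^{\ell(s)}-e^{\ell(Rs)}\big)^2ds\le C\kappa^2q^2 .$$

Since $\mathbb E\nabla\log\pi(S)=0$ and $\mathbb ES=0$, we have $\mathbb E\nabla\ell(S)=0$. It follows that

$$|\mathbb E\nabla\log\pi(RS)|=|\mathbb E[\nabla\ell(RS)-\nabla\ell(S)]|\le C\kappa|q| .$$

The Hessian of $\log\pi$ is bounded. Taylor's formula therefore gives $\mathbb E\log[\pi(RS)/\pi(RS+\nu)]\le C\kappa|q||\nu|+C|\nu|^2$. Adding the two estimates proves the lemma. $\square$

**The two markets.** Let $\mathcal M$ have $(\alpha_0,\alpha_1,\beta_0,\beta_1)=(1,1,5,-1)$, so that $b=\mu^*=2$. Write $\sigma=\sigma_H$. For $|y|\le1/100$ with $y\Delta\le0$, define

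$$x=\frac{-y\sigma^2}{1-y(1+\sigma^2)},\qquad q=\frac{y\sigma}{1-y}.$$

Then $|x|\le5|y|$ and $x=-q\sigma(1-x)$. Let $\mathcal M'$ have the same standardized shock laws, the same $\sigma_O$, and

$$(\alpha_0',\alpha_1',\beta_0',\beta_1')=(1+2x,\ 1-2x,\ 5-2y,\ -1+2y),$$

$$\sigma_H'=(1-x)\sigma\sqrt{1+q^2},\qquad \sigma_D'=(1-y)\sqrt{1+q^2}.$$

Both markets satisfy Assumption 2.1. Their optimal base fees differ by

$$|x+y|=\frac{(1+\sigma^2)|y|\,|\Delta-y|}{1-y(1+\sigma^2)}\ge c|y|(|\Delta|+|y|). \tag{11}$$

**Lemma C.2.** *Let a policy have regrets $\mathcal R,\mathcal R'$ in $\mathcal M,\mathcal M'$. For every $n\le T$,*

$$\mathcal R+\mathcal R'\ge c\,n\,y^2(\Delta^2+y^2)\exp\big(-Cy^2(n\lambda^2+\mathcal R)\big).$$

*Proof.* Fix a round, condition on the fee $a$ and the observed shock $z$, and put $d=2-a-z$. In $\mathcal M$, we have $2(Q-1)=d+Y-\sigma X$. The same outcome $(P,Q)$ arises in $\mathcal M'$ when its hidden supply and demand shocks are, respectively,

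$$\sigma X+2x(Q-1)=(1-x)\sigma\,(X-qY-qd),$$

$$Y-2y(Q-1)=(1-y)\Big(Y+qX-\frac{yd}{1-y}\Big).$$

These values are produced by the standardized shock vector $RS+\nu$, where

$$R=\frac1{\sqrt{1+q^2}}\begin{pmatrix}1&-q\\q&1\end{pmatrix},\qquad \nu=\frac{-d}{\sqrt{1+q^2}}\Big(q,\ \frac y{1-y}\Big).$$

This remains true when $\sigma=0$. Hence the outcome laws in the two markets are images, under one map, of the densities $\pi(s)$ and $\pi(Rs+\nu)$. By data processing and Lemma C.1, their divergence is at most $Cy^2(\kappa^2\sigma^2+d^2)$.

In round $t$, $d=2-\mu_t-z_t/2$. By the chain rule and (3), the laws of the first $n$ rounds have divergence at most $Cy^2(n\lambda^2+\mathcal R)$.

For each $t\le n$, apply the Bretagnolle–Huber inequality to the event $|\mu_t-2|\ge|x+y|/2$. On this event the loss in $\mathcal M$ is at least $c(x+y)^2$. On its complement the same holds in $\mathcal M'$. Summing over $t$ and using (11) proves the lemma. $\square$

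### C.2 Proof of Theorem 4.1

Here $\lambda\le1$, so $\Psi\ge1$. Choose $|y|=\Psi^{-1/2}/100$. Part (a) and the claims about the noise parameters in (b) hold by construction.

To compare the rates, note that $\lambda/2\le\lambda'\le2\lambda$ and $|\Delta'-\Delta|\le C|y|$. Since $y^2\le1/\Psi_2$, we have

$$|y|\sqrt T\wedge y^2\lambda^{-2}\le\Psi_2 .$$

Indeed, the first term gives this bound when $\Psi_2=T^{1/3}$, and the second gives it when $\Psi_2=1/\lambda$. The function $\Psi_1$ increases with $|\Delta|$ and grows by a factor of at most four when $|\Delta|$ doubles. Therefore $\Psi_1'\le C(\Psi_1+\Psi_2)$ and $\Psi_1\le C(\Psi_1'+\Psi_2)$. Together with $\Psi_2'\asymp\Psi_2$, this proves (b).

For (c), we may assume $\mathcal R\le\Psi$. Take $n=T\wedge\lceil\Psi/\lambda^2\rceil$. Then $n\lambda^2\le2\Psi$, so the exponent in Lemma C.2 is bounded. It follows that

$$\mathcal R+\mathcal R'\ge c\Big(T\wedge\frac{\Psi}{\lambda^2}\Big)\Big(\frac{\Delta^2}{\Psi}+\frac1{\Psi^2}\Big)\ge c\Big(\frac{\Psi_1^2}{\Psi}+\frac{\Psi_2^3}{\Psi^2}\Big)\ge\frac c8\Psi .$$

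The last step uses $\max\{\Psi_1,\Psi_2\}\ge\Psi/2$. $\square$

### C.3 Proof of Theorem 4.2

Here $\kappa=\lambda=\Delta=0$. Take $y=K^{-1/2}/100$ and $n=T$ in Lemma C.2. Since $\mathcal R\le K$, we obtain $\mathcal R'\ge c_1T/K^2-K$ for an absolute constant $c_1>0$. This is at least $c_1T/(2K^2)$ when $K^3\le c_1T/2$. The market $\mathcal M'$ is Gaussian and has $|\Delta'|\le CK^{-1/2}$. $\square$
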